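\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{tikz}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\inte}{\mathrm{int}}
\renewenvironment{proof}[1][Proof]{\par\noindent\textit{#1.}\enspace}{\qed\par}

\begin{document}
\title{On the Cost of Holes in Connected Coverage of Orthogonal Worlds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The Cost of Holes in Connected Coverage}
\institute{}
\maketitle

\begin{abstract}
CADENCE covers an orthogonal world with $n$ corners and $h$ holes by a line-of-sight network of at most $\tfrac n2+h-2$ agents. We ask for the true coefficient of $h$, and find that it is $-\tfrac12$. For $h\ge1$, there is always such a network on at most $\lfloor\tfrac{n-h-1}{2}\rfloor$ corners. For all feasible $n$ and $h\ge1$, some world needs $\tfrac{n-h}{2}-O(\sqrt h)$ agents, even if they may stand anywhere. Our placement uses the map of the world. Under partial observability it therefore bounds the number of agents that must remain after exploration and relocation, and not the number used while exploring.
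\end{abstract}

\section{Introduction}
A mobile ad hoc network sent into a building has two tasks: its agents must see the whole floor, and they must stay in contact through lines of sight. Doing both with few agents is the \emph{Cooperative Guard Art Gallery Problem}~\cite{zyl}. Meriaux et al.~\cite{mer25,mer26} study its partially observable version (POCGAGP), in which the agents start without a map. An orthogonal world with $n$ corners and $h$ holes has $\tfrac n2+2h-2$ corners of $270^\circ$. Their CADENCE algorithms occupy these corners but skip one on each hole, which leaves $\tfrac n2+h-2$ agents.

Each hole thus lets CADENCE spare one agent. How many can a hole really spare? We show that, when agents are not confined to $270^\circ$ corners, the worst-case answer tends to five halves. In particular, among worlds with $n$ corners, those with many holes have a cheaper worst case than those with none.

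Without holes, $\tfrac n2-2$ is the tight bound for $n\ge6$~\cite{hp,pinciu}. With holes, $\tfrac n2+h-2$ is the bound for known orthogonal worlds to which \cite{mer26} compares CADENCE. For large $h$ it is improved by the bound $\lfloor\tfrac{n+h-2}{2}\rfloor$ for arbitrary polygons, which Augustine and Ramachandran~\cite{ar}, building on \.Zyli\'nski~\cite{zyl}, also attain online. One colour class of a convex quadrangulation, as in the diagonal graphs of Michael and Pinciu~\cite{mp}, gives a network of $\tfrac n2$ corners. We know of no earlier bound for this problem that decreases with $h$. For a different model, in which a guard is a tree of bounded diameter, Gy\H{o}ri et al.~\cite{ghks} found evidence that holes can help.

Our contributions are the following. First, we prove that $\lfloor\tfrac{n-h-1}{2}\rfloor$ agents on corners suffice in every known orthogonal world with $h\ge1$ (Theorem~\ref{thm:upper}). For $h$ rectangular obstacles in a rectangle, this is at most $\tfrac32(h+1)$ agents, against the bound $3h$ of CADENCE. Second, we prove that the bound is optimal up to $O(\sqrt h)$, uniformly in $n$ (Theorem~\ref{thm:lower}). Third, we deduce the worst-case size of the best final deployment in the POCGAGP with relocation, up to the same error (Corollary~\ref{cor}).

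The upper bound combines a special convex quadrangulation with a min--max theorem of Lov\'asz~\cite{lov}. Quadrangulations entered art gallery theory with Kahn, Klawe and Kleitman~\cite{kkk}, and guarding by linked triples of cells appears in~\cite{ar}. Matroid parity, from which Lov\'asz's theorem comes, was applied to connected vertex covers of subcubic graphs in~\cite{ukg}, and the min--max formula was used for an extremal bound on plane graphs in~\cite{cffk}.

\section{Mathematical Background}

\begin{definition}[World, Convex, Reflex, Generic]
An \textbf{orthogonal world} $W$ is a filled simple polygon minus the interiors of $h\ge0$ pairwise disjoint filled simple polygons, its \textbf{holes}, which lie in its interior. The edges of each polygon are alternately horizontal and vertical. A corner is \textbf{convex} if its angle in $W$ is $90^\circ$, and \textbf{reflex} if it is $270^\circ$. The world is \textbf{generic} if no two edges lie on a common line.
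\end{definition}

\begin{remark}
Let $W$ have $n$ corners, of which $r$ are reflex and $c$ are convex. The angle sums of the $h+1$ polygons give
\begin{equation}\label{eq:rc}
r=\tfrac n2+2h-2,\qquad c=\tfrac n2-2h+2 .
\end{equation}
Also, $n$ is even and $n\ge4h+4$. From now on, angles are measured in right angles, so a convex corner has angle $1$ and a reflex corner has angle $3$. The coordinates of a point $p$ are written $(x_p,y_p)$.
\end{remark}

\begin{definition}[Floor, Ceiling, Wall, Sign]
An edge is a \textbf{floor}, a \textbf{ceiling}, a \textbf{left wall} or a \textbf{right wall} if $W$ lies locally above it, below it, to its right or to its left, respectively. A corner is \textbf{positive} if it is the right end of a floor or the left end of a ceiling, and \textbf{negative} otherwise. A reflex corner \textbf{faces} the quadrant opposite to the one that is locally missing from $W$.
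\end{definition}

\begin{remark}
Walk along $\partial W$ with $W$ on the left. The positive corners are those entered horizontally, so the signs alternate, and the top end of a right wall is negative. A reflex corner is positive exactly when it faces north-east or south-west. A reflection in a coordinate axis reverses all signs.
\end{remark}

\begin{definition}[Network]
Two points of a closed set $W\subseteq\R^2$ \textbf{see} each other if the segment joining them lies in $W$. A finite set $S\subseteq W$, whose points we call \textbf{agents}, is a \textbf{network} of $W$ if every point of $W$ is seen by an agent and the graph joining agents that see each other is connected.
\end{definition}

\begin{definition}[Forest]
Let $H$ be a family of three-element subsets (\textbf{triples}) of a finite set $Q$. A subfamily of $H$ is a \textbf{forest} if the bipartite graph joining each of its triples to the three elements of that triple has no cycle.
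\end{definition}

\begin{lemma}[Lov\'asz~\cite{lov}; see also~\cite{szi}]\label{lem:lovasz}
The largest number of triples in a forest of $H$ equals the minimum of
\[
|Q|-|\cP|+\sum_i\Big\lfloor\frac{u_i-1}{2}\Big\rfloor
\]
over all partitions $\cP$ of $Q$ and all partitions $\{H_i\}$ of $H$ into non-empty parts. Here $u_i$ is the number of classes of $\cP$ that meet some triple of $H_i$.
\end{lemma}

\section{The Final Deployment Problem}

In the POCGAGP~\cite{mer26}, agents enter $W$ at a deployment point. Each transition replaces the current set of agents by any finite subset of the region seen so far. The agents and the deployment point must stay connected, and the region seen must not shrink. The experiments of~\cite{mer26} record both the maximal number of agents and the final number, which remains once redundant agents have been released.

We consider the best possible final number when agents may also be relocated. This is the cost of keeping the world covered after it has been explored.

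\begin{definition}[Worst-case network size]
For $h\ge1$ and even $n\ge4h+4$, let $M(n,h)$ be the least integer such that every orthogonal world with $n$ corners and $h$ holes has a network of at most $M(n,h)$ agents.
\end{definition}

Theorems~\ref{thm:upper} and~\ref{thm:lower} below give
\[
\frac{n-h}{2}-31\sqrt h\;\le\;M(n,h)\;\le\;\Big\lfloor\frac{n-h-1}{2}\Big\rfloor .
\]

\begin{corollary}\label{cor}
Let $h\ge1$ and let $n\ge4h+4$ be even. Once a POCGAGP deployment covers an orthogonal world with $n$ corners and $h$ holes, one more transition brings it to at most $\lfloor\tfrac{n-h-1}{2}\rfloor$ agents. In some such world, no algorithm can finish with fewer than $\tfrac{n-h}{2}-31\sqrt h-1$ agents.
\end{corollary}

\begin{proof}
When the region seen is $W$, the transition may select the network of Theorem~\ref{thm:upper}. This network covers $W$, so it also sees the deployment point, and both requirements are met. Conversely, any final set of agents forms a network together with the deployment point, so Theorem~\ref{thm:lower} applies.
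\end{proof}

\section{Quadrangulations and Forest Placement}

\subsection{One Diagonal per Reflex Corner}

Every orthogonal world can be cut into convex quadrilaterals~\cite{kkk}. We need such a decomposition in which each reflex corner has a diagonal of its own, so we construct one directly. In this subsection $W$ is generic.

Let $v$ be a reflex corner facing north-east (Figure~\ref{fig}a). Extend its floor eastwards until it first meets $\partial W$. By genericity, this happens in the interior of a right wall $e$, whose abscissa we call $x_e$. Let $y^*$ be the least height of a corner in $(x_v,x_e]\times(y_v,\infty)$. The top end of $e$ is one such corner.

No edge meets $(x_v,x_e)\times[y_v,y^*)$. Indeed, a vertical edge would have its lower end in this set or cross the extension, and a horizontal edge would have its right end in this set or meet the interior of $e$. Hence this set lies in $\inte(W)$.

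If the top end of $e$ has height $y^*$, let $t(v)$ be that end. Otherwise, the horizontal edge at height $y^*$ has an end with abscissa in $(x_v,x_e)$. It is then a ceiling that does not reach $e$, and we let $t(v)$ be its right end. In both cases $t=t(v)$ is negative. We call $\overline{vt}$ the \textbf{diagonal of} $v$, and we set $R_v=[x_v,x_e]\times[y_v,y_t]$. The construction has three properties:
\begin{enumerate}
\item[(a)] the open diagonal lies in $\inte(R_v)\subseteq\inte(W)$, and the right side of $R_v$ lies in $e$;
\item[(b)] no corner lies in $(x_v,x_e]\times[y_v,y_t)$;
\item[(c)] $v$ and $t$ have opposite signs.
\end{enumerate}
For corners facing the other three quadrants, the definitions and properties are obtained by reflections in the coordinate axes.

\begin{figure}[t]
\centering
\begin{tikzpicture}[scale=0.95]
\fill[black!10] (0,0) rectangle (3,1.6);
\fill[black!55] (-1,-0.6) rectangle (0,0);
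\fill[black!55] (0.8,1.6) rectangle (2.2,2.4);
\fill[black!55] (3,-0.6) rectangle (3.3,2.4);
\draw[dashed] (0,0) -- (3,0);
\draw[very thick,red,->] (0,0) -- (2.2,1.6);
\node[above left] at (0,0) {$v$};
\node[above right] at (2.15,1.55) {$t(v)$};
\node[left] at (3,-0.35) {$e$};
\node at (2.2,0.6) {$R_v$};
\node at (1.2,-1) {(a)};
\begin{scope}[shift={(5.5,-0.6)},scale=0.5]
\clip (0,0) rectangle (9,6);
\foreach \i in {-2,...,6}{\foreach \j in {-4,...,4}{
\fill[black!55] ({2*\i-\j+0.08},{\i+2*\j+0.08}) rectangle ++(1.84,1.84);}}
\end{scope}
\node at (7.75,-1) {(b)};
\end{tikzpicture}
\caption{(a) The diagonal of a reflex corner. (b) The holes (dark), rooms and corridors of Theorem~\ref{thm:lower}.}
\label{fig}
\end{figure}

\begin{proposition}\label{prop:quad}
In a generic orthogonal world, the diagonals of distinct reflex corners have disjoint relative interiors. They cut $W$ into $N=\tfrac n2+h-1$ strictly convex quadrilaterals, around each of which the signs alternate.
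\end{proposition}

\begin{proof}
Suppose that a point $p$ lies in the open diagonals $\overline{vt}$ and $\overline{v't'}$ of reflex corners $v\ne v'$. Then $p\in\inte(R_v)\cap\inte(R_{v'})$. Up to reflections and exchanging $v$ with $v'$, there are three cases.

\smallskip
\noindent\textbf{Case 1:} \underline{Both corners face eastwards}. Following the horizontal ray from $p$ to the east shows that both rectangles end at the same abscissa $x_e$. If $x_v=x_{v'}$, then $v$ and $v'$ are the ends of one wall. The upper end faces north-east and the lower end faces south-east, so the rectangles are disjoint. We may therefore assume that $x_{v'}<x_v$ and that $v$ faces north-east.

The open range of heights of $R_{v'}$ contains $y_p\in(y_v,y_t)$. By (b) for $v'$, it contains neither $y_v$ nor $y_t$. Thus $y_v\le y_{t'}\le y_t$. Since $x_v<x_p<x_{t'}\le x_e$, property (b) for $v$ forces $y_{t'}=y_t>y_p$. So $v'$ also faces north-east, and $t,t'$ are negative ends of the same horizontal edge, that is, $t=t'$. The two diagonals share $p$ and $t$, so $v$ lies in the open diagonal of $v'$. This contradicts (a).

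\smallskip
\noindent\textbf{Case 2:} \underline{$v$ faces north-east, $v'$ faces north-west, and $y_{v'}\ge y_v$}. The horizontal ray from $p$ to the east stays in $\inte(W)$ while it is in $\inte(R_{v'})$, so $x_v<x_{v'}\le x_e$. Also $y_v\le y_{v'}<y_p<y_t$. This contradicts (b).

\smallskip
\noindent\textbf{Case 3:} \underline{$v$ faces north-east and $v'$ faces south-west}. Again $x_v<x_{v'}\le x_e$. Since $y_{v'}>y_p>y_v$, property (b) gives $y_{v'}\ge y_t$. Symmetrically, $y_v\le y_{t'}$. Now $y_v\le y_{t'}<y_p<y_t$ and $x_{t'}<x_p<x_e$, so (b) gives $x_{t'}\le x_v$. Symmetrically, $x_t\ge x_{v'}$. Thus $t'$ is weakly north-west of $v$, and $v'$ is weakly north-west of $t$. Moreover $t'\ne v$, as their signs differ. The open diagonal of $v'$ therefore lies strictly above the line through $v$ and $t$, a contradiction.

\smallskip
The diagonal of a reflex corner splits its angle into two angles smaller than $2$. All faces cut out by the diagonals are therefore strictly convex polygons. The signs alternate around each face by (c), so a face has $j\ge4$ corners. Its angle sum is $2j-4\ge j$, with equality only if $j=4$. Over all faces, the number of corners is $n+2r=3r+c$, and the angle sum is also $3r+c$. Hence all faces are quadrilaterals, and their number is $(3r+c)/4=\tfrac n2+h-1$.
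\end{proof}

\smallskip
We call these faces \textbf{quads} and write $Q$ for the set of quads. Since $\inte(W)$ is connected, one can pass from any quad to any other by crossing diagonals. The quads at a corner $v$ form a fan, in which consecutive quads share a diagonal ending at $v$.

\begin{proposition}\label{prop:sparse}
If $k\ge1$ quads have $s$ distinct corners in total, then $3s-4k\ge8$.
\end{proposition}

\begin{proof}
For each of the $s$ corners $v$, let $\theta(v)\le3$ be the total angle of the $k$ quads at $v$. Then $3s-4k=\sum_v(3-\theta(v))$. The convex hull of the quads has $m\ge3$ vertices and angle sum $2m-4$. These vertices alone contribute at least $3m-(2m-4)=m+4\ge7$.

Suppose that the total is $7$. Then the hull is a triangle, the quads fill its three angles, and $\theta(v)=3$ at all the other corners. None of these other corners can lie on the boundary of the hull. Each side of the hull begins with a side of a quad, so it is a side of a quad. The three vertices of the hull then have pairwise opposite signs, which is impossible.
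\end{proof}

\subsection{Forest Placement}

An agent on a corner sees every quad at that corner, and every other agent in those quads. An agent at the end of a diagonal thus links two quads, and $N-1=\tfrac n2+h-2$ such agents link them all. This recovers the CADENCE bound. An agent that links three quads does the work of two, and Algorithm~\ref{alg} uses as many of these as it can.

\begin{algorithm}
\caption{Forest placement}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} a generic orthogonal world $W$ with $h\ge1$ holes.
\State $Q\gets$ the quads of Proposition~\ref{prop:quad}
\State $H\gets$ all triples of distinct quads that have a common corner
\State $T\gets$ a largest forest of $H$
\State $S\gets$ one common corner of each triple of $T$
\While{the hypergraph $(Q,T)$ is not connected}
\State Pick a diagonal whose two quads lie in different components
\State Add this pair of quads to $T$, and one end of the diagonal to $S$
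\EndWhile
\State \textbf{Output:} $S$.
\end{algorithmic}
\end{algorithm}

A largest forest can be found in polynomial time~\cite{lov}, so the same is true of $S$. We bound the size of $S$ through the following objects.

\begin{definition}[Certificate, Block, Value]
For a partition $\cP$ of $Q$ into \textbf{classes} and a corner $v$, let $\cP(v)$ be the set of classes that contain a quad at $v$. The corner is \textbf{mixed} if $|\cP(v)|\ge2$. A \textbf{certificate} is a pair $(\cP,\cB)$, where $\cB$ is a set of subsets of $\cP$, called \textbf{blocks}, such that every block has at least two classes and, for every mixed corner $v$, some block contains $\cP(v)$. Its \textbf{value} is
\[
\val(\cP,\cB)=2|\cP|-\sum_{B\in\cB}(|B|-2).
\]
\end{definition}

\begin{remark}\label{rem:merge}
If $|B\cap B'|\ge2$, then $|B\cup B'|-2\le(|B|-2)+(|B'|-2)$. Replacing two such blocks by their union therefore never lowers the value.
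\end{remark}

\begin{theorem}\label{thm:upper}
Every orthogonal world with $n$ corners and $h\ge1$ holes has a network consisting of at most $\lfloor\tfrac{n-h-1}{2}\rfloor$ corners.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
If $W$ is generic, Lemmas~\ref{lem:alg} and~\ref{lem:val} below show that Algorithm~\ref{alg} returns a network of at most $\tfrac12(n-h+1)-1=\tfrac12(n-h-1)$ corners.

Otherwise, shift the edges parallel to themselves by amounts tending to $0$. This gives generic worlds $W_j$ with the same $n$ and $h$, which converge to $W$ in Hausdorff distance and whose corners converge to the corresponding corners of $W$. Along a subsequence, the networks of the $W_j$ correspond to the same set $S$ of corners and have the same graph. A limit of segments of the $W_j$ lies in the closed set $W$, so the graph of $S$ in $W$ is connected. Each point of $W$ is a limit of points $p_j\in W_j$, and one agent sees $p_j$ for infinitely many $j$. Hence $S$ covers $W$.
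\end{proof}

\begin{lemma}\label{lem:alg}
The output $S$ of Algorithm~\ref{alg} is a network, and $|S|\le\tfrac12\val(\cP,\cB)-1$ for some certificate $(\cP,\cB)$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:alg}]
The final hypergraph $(Q,T)$ is connected and $N\ge2$, so every quad belongs to a member of $T$. Every quad thus has an agent on a corner, and $S$ covers $W$ by convexity. If two members of $T$ share a quad, their agents coincide or see each other. Hence $S$ is a network.

Let the forest have $\nu$ triples. It has $N-2\nu$ components on $Q$, so the loop runs $N-2\nu-1$ times. With the optimal partitions of Lemma~\ref{lem:lovasz}, we get
\begin{equation}\label{eq:size}
|S|\le N-1-\nu=|\cP|-1-\sum_i\Big\lfloor\frac{u_i-1}{2}\Big\rfloor
\le|\cP|-1-\frac12\sum_{i:\,u_i\ge3}(u_i-2).
\end{equation}
For each $i$ with $u_i\ge3$, take the $u_i$ classes met by $H_i$ as a block. Also take every pair of classes as a block, which does not affect the value. Then merge blocks that share at least two classes for as long as possible, and call the result $\cB$. By \eqref{eq:size} and Remark~\ref{rem:merge}, $|S|\le\tfrac12\val(\cP,\cB)-1$.

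It remains to check that $(\cP,\cB)$ is a certificate. Let $v$ be mixed and fix distinct $K,L\in\cP(v)$. Exactly one block $B$ contains both. For any third class $L'\in\cP(v)$, some triple of quads at $v$ meets $K$, $L$ and $L'$. This triple lies in some $H_i$, so the three classes lie in a common block, which must be $B$. Thus $\cP(v)\subseteq B$.
\end{proof}

\begin{lemma}\label{lem:val}
In a generic orthogonal world, every certificate has value at most $N+c=n-h+1$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:val}]
The equality follows from \eqref{eq:rc}. Choose a certificate of maximum value; subject to this, with $|\cP|$ maximum; and subject to both, with $|\cB|$ minimum. If $|\cP|=1$, the value is $2$ and we are done, so assume that $|\cP|\ge2$.

Call a diagonal \emph{separating} if its two quads are in different classes. The mixed corners are exactly the ends of separating diagonals. For a class $K$, let $k_K$ be its number of quads and $g_K$ the number of blocks containing it. Every class borders a separating diagonal, so $g_K\ge1$. Since $\sum_Kk_K=N$ and $\sum_Kg_K=\sum_B|B|$, we have
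\begin{equation}\label{eq:goal}
4\big(N+c-\val(\cP,\cB)\big)=4c+\sum_{K\in\cP}4(k_K+g_K-2)-8|\cB| .
\end{equation}
Give a charge of $4$ to each convex corner and of $4(k_K+g_K-2)$ to each class $K$. We will move this charge so that every block receives at least $8$ and nothing gives more than it has. This makes \eqref{eq:goal} non-negative, as required. Claims 1 and 2 describe the certificate, and Claims 3 and 4 account for the charge.

\medskip
\noindent\textbf{Claim 1.} \emph{For each mixed corner $v$, exactly one block $B(v)$ contains $\cP(v)$. The two ends of a separating diagonal have the same block, and every block is $B(v)$ for some $v$.}

\begin{proof}[Proof of Claim 1]
By Remark~\ref{rem:merge} and the minimality of $|\cB|$, two blocks share at most one class. This gives uniqueness. The blocks of the two ends of a separating diagonal both contain the two classes along it, so they are equal. A block that is not of the form $B(v)$ could be deleted without lowering the value.
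\end{proof}

\medskip
\noindent\textbf{Claim 2.} \emph{If $k_K\ge2$, then $g_K\ge k_K+1$.}

\begin{proof}[Proof of Claim 2]
Write $k=k_K$, and let $B_1,\dots,B_g$ be the blocks containing $K$. Split $K$ into $k$ classes of one quad each. Replace $B_1,\dots,B_g$ by a single block $B^*$, made of the $k$ new classes and all classes other than $K$ in the $B_i$. The result is a certificate. Indeed, all classes at a corner of a quad of $K$ are now in $B^*$, and at any other mixed corner the classes lie in $B^*$ or in an unchanged block. We have
\[
|B^*|-2\le\sum_{i=1}^g(|B_i|-1)+k-2=\sum_{i=1}^g(|B_i|-2)+(g+k-2).
\]
The value therefore grows by at least $2(k-1)-(g+k-2)=k-g$. The number of classes has grown, so our choice of certificate forces $k-g<0$.
\end{proof}

\medskip
By Claim 2, a class that lies in only one block $B$ consists of a single quad. We call it a \emph{private quad} of $B$. Such a class has charge $0$ and will give nothing.

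Let $X_B$ consist of the mixed corners $v$ with $B(v)=B$, together with all corners of private quads of $B$. A corner $v$ of a private quad of $B$ is either mixed, in which case $B(v)=B$, or belongs to that quad only. Hence the sets $X_B$ are pairwise disjoint, and $\cP(v)\subseteq B$ for all $v\in X_B$. We apply two rules.
\begin{enumerate}
\item Each convex corner in $X_B$ gives $4$ to $B$.
\item For each quad $q$ that is not private and each corner $v$ of $q$ in $X_B$, the class of $q$ gives to $B$ the angle of $q$ at $v$.
\end{enumerate}
The angles of a quad sum to $4$. A class with $g_K\ge2$ therefore gives at most $4k_K$, and it keeps at least $4(g_K-2)\ge0$.

\medskip
\noindent\textbf{Claim 3.} \emph{A block $B$ has now received at least $8$, unless $X_B$ consists of two reflex corners joined by a separating diagonal. In that case it has received $6$.}

\begin{proof}[Proof of Claim 3]
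Let $X_B$ contain $c_B$ convex corners, and let $B$ have $p_B$ private quads. The total angle of $W$ at the corners of $X_B$ is $3|X_B|-2c_B$. The private quads of $B$ account for exactly $4p_B$ of it, and no other private quad has a corner in $X_B$. So $B$ has received
\[
4c_B+(3|X_B|-2c_B-4p_B)=3|X_B|-4p_B+2c_B .
\]
If $p_B\ge1$, this is at least $8$ by Proposition~\ref{prop:sparse}. Suppose that $p_B=0$. By Claim 1, $X_B$ contains both ends of a separating diagonal. Then $3|X_B|+2c_B\ge8$, except when $|X_B|=2$ and $c_B=0$, where it equals $6$.
\end{proof}

\medskip
\noindent\textbf{Claim 4.} \emph{The classes can give $2$ more to each exceptional block of Claim 3.}

\begin{proof}[Proof of Claim 4]
Let $B$ be exceptional, with $X_B=\{v,w\}$ and $w=t(v)$. The corner $w$ is reflex, so it has a diagonal of its own. By Proposition~\ref{prop:quad} this is not the diagonal of $v$, so $t(w)\notin X_B$. By Claim 1, the diagonal of $w$ is not separating. Its two quads thus lie in one class $K\in\cP(w)\subseteq B$, and we let $K$ give $2$ to $B$.

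Any class $K$ used in this way has $k_K\ge2$, so $g_K\ge3$ by Claim 2. If $g_K\ge4$, it gives at most $2g_K\le4(g_K-2)$ in total. If $g_K=3$, then $k_K=2$. Two convex quads share at most one diagonal, and that diagonal determines $w$ and hence $B$. So $K$ gives only $2\le4(g_K-2)$.
\end{proof}

\medskip
Every block has now received at least $8$, which proves Lemma~\ref{lem:val}.
\end{proof}

\begin{remark}
In a network with at least two agents, every agent is seen by another, so the agents are \emph{guarded guards}. Michael and Pinciu~\cite{mp} proved that $\lfloor\tfrac{n+2h}{3}\rfloor$ guarded guards suffice in an orthogonal world. Theorem~\ref{thm:upper} improves on this when holes are dense, since $\tfrac{n-h-1}{2}<\tfrac{n+2h}{3}$ for $n\le7h$. Averaging their bound and ours with weights $\tfrac37$ and $\tfrac47$ shows that $\lfloor\tfrac{3n-2}{7}\rfloor$ guarded guards suffice for every $h\ge1$.
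\end{remark}

\section{Worst-Case Evaluation}

Algorithm~\ref{alg} uses only corners, and it takes no advantage of agents that could link four or more quads. We now show that this costs only $O(\sqrt h)$ in the worst-case bound. We have not optimized the constant.

\begin{theorem}\label{thm:lower}
For every $h\ge1$ and every even $n\ge4h+4$, there is an orthogonal world with $n$ corners and $h$ holes in which every network has at least $\tfrac{n-h}{2}-31\sqrt h$ agents.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We count agents in a set whose corridors have width zero, and then thicken the corridors.

\smallskip
\noindent\textbf{Tiling.} Let $\Lambda$ be the lattice of the points $i(2,1)+j(-1,2)$ with $i,j\in\mathbb Z$. The translates of $[0,2]^2$ and $[2,3]\times[0,1]$ by $\Lambda$ form the classical Pythagorean tiling (Figure~\ref{fig}b). Put $O_\lambda=(0,2)^2+\lambda$ and $Z=\R^2\setminus\bigcup_{\lambda\in\Lambda}O_\lambda$. Then $Z$ is the union of three kinds of \emph{cells}, namely the translates by $\Lambda$ of the \emph{room} $[2,3]\times[0,1]$ and of the two \emph{corridors} $[0,3]\times\{0\}$ and $\{2\}\times[0,3]$.

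Cells of the same kind are disjoint, so every point lies in at most three cells. The centre of a cell lies in no other cell. Moreover, every segment in $Z$ lies in a single cell. Indeed, a segment that leaves a room after meeting its interior, through a side or a corner, at once enters some $O_\lambda$. A segment that avoids the interiors of the rooms is covered by corridors, so it is axis-parallel and lies in one of them.

\smallskip
\noindent\textbf{Construction.} Let $m=\lfloor\sqrt h\rfloor$. Choose a set $I$ of $h$ lattice points that includes all those with $1\le i,j\le m$. Let $R$ be a closed axis-parallel rectangle whose interior contains the closures of the $O_\lambda$, $\lambda\in I$. Put $\ell=\tfrac n2-2h-2\ge0$. Let $z_0z_1\cdots z_\ell$ be the path that starts at the top-right corner $z_0$ of $R$ and takes unit steps alternately east and north, beginning with east. Define $W_0$ as the union of this path and $R\setminus\bigcup_{\lambda\in I}O_\lambda$.

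For $0<\varepsilon<\tfrac14$, the set $W_\varepsilon=W_0+[-\varepsilon,\varepsilon]^2$ is an orthogonal world. It has $h$ square holes, and each step of the path adds two corners to its outer boundary. It therefore has $4h+4+2\ell=n$ corners.

\smallskip
\noindent\textbf{Counting.} Call a cell \emph{inner} if every $O_\lambda$ within distance $4$ of it has $\lambda\in I$. An inner cell lies in the convex hull of the closed squares that touch it, and hence in $W_0$. The three cells of a lattice point $\lambda$ lie in $[0,3]^2+\lambda$. If $O_{\lambda'}$ is within distance $4$ of one of them, then $\|\lambda'-\lambda\|\le7\sqrt2<5\sqrt5$, so the indices $i,j$ of $\lambda$ and $\lambda'$ differ by at most $4$. All cells with $5\le i,j\le m-4$ are therefore inner. The number of inner cells is thus at least $3h-54\sqrt h$: this is trivial for $h<81$, and otherwise $3(m-8)^2\ge3(\sqrt h-9)^2\ge3h-54\sqrt h$.

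Consider a segment of $W_0$ that starts in an inner cell. Any initial part of it of length at most $4$ lies in $Z$, and so in one cell. Cells have diameter at most $3$, so the whole segment lies in one cell.

Now let $S$ be a network of $W_0$, with $s_0$ agents in inner cells. Each inner cell contains an agent, because its centre is seen. Order $S$ so that each agent but the first sees an earlier one. Apart from the first, an agent in an inner cell shares a cell with an earlier agent, so it is the earliest agent of at most two cells. There are thus at most $2s_0+1$ inner cells, and
\[
s_0\ge\tfrac32h-27\sqrt h-\tfrac12 .
\]
If $\ell\ge2$, some agent lies in $R$ and some agent lies on the last step of the path. They are joined by a chain of lines of sight, which must pass through each of the cut points $z_1,\dots,z_{\ell-1}$. No segment of $W_0$ has one of these points in its relative interior, so all of them are agents. They lie outside $R$. Hence, for every $\ell\ge0$,
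\[
|S|\ge s_0+\ell-1\ge\frac{n-h}{2}-27\sqrt h-\frac72\ge\frac{n-h}{2}-31\sqrt h .
\]

\noindent\textbf{Thickening.} Suppose that every $W_\varepsilon$ has a network with fewer than $\tfrac{n-h}{2}-31\sqrt h$ agents. Along some sequence $\varepsilon\to0$, these networks have the same size and the same graph, and their agents converge. We have $W_0\subseteq W_\varepsilon$, and limits of segments of the $W_\varepsilon$ lie in $W_0$. As in the proof of Theorem~\ref{thm:upper}, the limit points form a network of $W_0$. This contradicts the count above.
\end{proof}

\begin{remark}
For $h\in\{1,2\}$ and $n\ge4h+4$ divisible by $4$, Theorem~\ref{thm:upper} is exact. For $h=1$, let $W_0$ be the boundary of an orthogonal polygon with $\tfrac n2$ edges. For $h=2$, take $\tfrac n2-2$ edges and add an axis-parallel chord joining the interiors of two of them. In both cases $W_\varepsilon$ has $n$ corners and $h$ holes for small $\varepsilon$. Take the edges and the chord as cells. Each point lies in at most two cells, so the same argument forces $\tfrac n2-1$ and $\tfrac n2-2$ agents, respectively.
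\end{remark}

\section{Conclusion}
In the worst case, connected coverage of a known orthogonal world with $n$ corners and $h\ge1$ holes takes $\tfrac{n-h}{2}-O(\sqrt h)$ agents, and $\lfloor\tfrac{n-h-1}{2}\rfloor$ corners always suffice. The same estimate holds for the best final deployment in the POCGAGP with relocation. We leave three questions open: whether this many agents suffice throughout the exploration, whether the bound can be met on $270^\circ$ corners alone, and whether the term in $\sqrt h$ is really present.

\end{document}
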